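\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{HOW MANY OUTLIER-FREE OUTPUTS DOES TOEPLITZ SYSTEM IDENTIFICATION NEED?\\
SHARP THRESHOLDS UNDER KNOWN RANDOM NOISES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Bai and Cho showed that $\ell_1$ minimization consistently identifies a system of fixed order from $n$ noisy outputs when a constant fraction of them are free of outliers. We ask how small the number $s$ of such outputs can be. We assume that the outliers are chosen without seeing the input or the noise, and that the noise is i.i.d.\ with a known bounded unimodal density of finite variance. With white Gaussian input, $\ell_1$ minimization is consistent exactly when $s\gg\sqrt n$. We prove that this threshold is optimal over all estimators and all inputs of bounded power if and only if the noise density weakly tiles the line, as the uniform density does. When the characteristic function of the noise decays regularly, we find the order of the minimax error for $n^{1/4}\le s\le\sqrt n$, and up to $s=o(n)$ under a stronger smoothness condition. For exponential, Gamma (shape $2$) and Gaussian noise, the optimal thresholds are $n^{1/3}$, $n^{2/5}$ and $\sqrt{n/\log n}$, even if the input may use feedback. White Gaussian input misses the first two by factors of order exactly $(\log n)^{1/3}$ and $(\log n)^{1/5}$. An input with two amplitude levels attains all three.
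\end{abstract}

\section{Introduction}

A system with unknown impulse response $\x\in\R^m$ is driven by an input $h_{-m+2},\dots,h_n$, and we observe
\begin{equation}\label{eq:model}
\y=H\x+\e+\w .
\end{equation}
Row $i$ of the Toeplitz matrix $H\in\R^{n\times m}$ is $(h_{i-m+1},\dots,h_i)$, the vector $\e$ holds the outliers, and $\w$ is the observation noise. The order $m$ is fixed and $n\to\infty$. We call output $i$ \emph{clean} if $e_i=0$, and we call the input \emph{white} if the $h_i$ are i.i.d.\ $N(0,1)$.

For white input, Xu, Bai and Cho \cite{XBC,XBC2} proved that the solution of
\begin{equation}\label{eq:l1}
\min_{\x'}\ \|\y-H\x'\|_1
\end{equation}
converges to $\x$ if a constant fraction of the outputs are clean and the noise puts mass near $0$. They compared exponential, Gamma and Gaussian noise numerically. Gamma noise did worst, which they attributed to its small density near the origin.

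To see how far this result can be improved, we work in the setting of their examples. Throughout the paper:
\begin{itemize}
\item $\e$ is an arbitrary vector with at least $s=s(n)$ zero entries, fixed before the experiment;
\item the $w_i$ are i.i.d.\ with a fixed, bounded, unimodal density $f$, scaled so that $\E w_i^2\le1$;
\item an estimator may use $f$ and $s$.
\end{itemize}
An estimator is \emph{consistent} if $\sup_{\x,\e}\PP(\|\hat\x-\x\|_2>\epsilon)\to0$ for every $\epsilon>0$. We also let the experimenter design the input. An input is \emph{admissible} if each $h_i$ is a function of $y_1,\dots,y_{i-1}$ and of a random seed independent of $\w$, and if $\E\sum_{i=1}^nh_i^2\le n$ for every $\x$ and every fixed value of $\e+\w$. The estimator sees the seed.

Outliers of this kind are now called oblivious, and they have been studied mainly for independent regressors \cite{TJSO,SBRJ,PF,DNS}. For independent Gaussian regressors, d'Orsi, Novikov and Steurer \cite{DNS} showed that the Huber estimator has error $O(\sqrt{mn}/s)$ once $s\ge C\sqrt{mn}$. They also showed that this is optimal if all we know is that $s$ entries of $\e+\w$ are bounded by $1$. Their hard instance is a wide Gaussian disturbance. It does not arise in our model, where the outliers cannot depend on $\w$. At the other extreme, $O(m)$ clean samples suffice when there is no noise \cite{DGKLP}. So it is not clear whether $\sqrt n$ is the true limit for a given noise density.

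We show that it is the true limit exactly when $f$ weakly tiles the line, meaning that $\nu*f$ is constant for some positive measure $\nu$ with an atom (Theorem \ref{thm:tile}). When the characteristic function of $f$ decays regularly, we prove matching lower and upper bounds on the error for $n^{1/4}\le s\le\sqrt n$, and up to $s=o(n)$ for smoother $f$ (Theorem \ref{thm:main}). Table \ref{tab} lists the resulting thresholds. They depend on the smoothness of $f$ rather than its size at the origin, and Gamma noise turns out to be polynomially easier than Gaussian noise.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & $\ell_1$ minimization, & best estimator, & best estimator,\\
noise & white input & white input & best admissible input\\\hline
exponential & $\sqrt n$ & $(n\log n)^{1/3}$ & $n^{1/3}$\\
Gamma, shape $2$ & $\sqrt n$ & $(n^2\log n)^{1/5}$ & $n^{2/5}$\\
Gaussian & $\sqrt n$ & $\sqrt{n/\log n}$ & $\sqrt{n/\log n}$\\
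uniform & $\sqrt n$ & $\sqrt n$ & $\sqrt n$
\end{tabular}
\caption{Consistency holds if and only if $s$ divided by the entry tends to infinity.}\label{tab}
\end{table}

Characteristic functions also govern the estimation of a mean under mean-shift contamination; see Kotekal and Gao \cite{KG} and Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL}. There a majority of the samples must be clean, whereas here the clean fraction tends to $0$ polynomially. We take from that literature, and from deconvolution \cite{Fan}, the ideas of dividing by the characteristic function and of hiding a perturbation at high frequencies. Our hard distribution is related to Bickel's problem of minimizing Fisher information over Gaussian mixtures whose mixing law has an atom \cite{Bickel}. That fine structure in a density may be unusable at a finite sample size was observed for location estimation in \cite{GLPV}. The term ``weak tiling'' is adapted from Lev and Matolcsi \cite{LM}.

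Section \ref{sec:regular} proves the error bounds, Section \ref{sec:general} proves the tiling criterion, and Section \ref{sec:eval} derives Table \ref{tab} and lists what remains open.

\section{With Regular Observation Noises}\label{sec:regular}

Let $\varphi(\xi)=\E\exp(\ii\xi w_1)$. We call $f$ \emph{regular} if, for some $C_0\ge1$,
\begin{equation}\label{eq:reg}
|\varphi(\xi')|\le C_0\,(\xi/\xi')\,|\varphi(\xi)|\qquad\text{for all }1\le\xi\le\xi'.
\end{equation}
We call it \emph{strongly regular} if it is Lipschitz and \eqref{eq:reg} holds with $(\xi/\xi')^2$ in place of $\xi/\xi'$. Define the cutoff frequency
\[
T(\eta)=\min\{\xi\ge1:|\varphi(\xi)|^2\le\eta\},
\]
and put
\[
\alpha=\frac sn,\qquad \Lambda=\frac{\sqrt n}{s},\qquad
\eta_0=\frac1{\min(s,n/s)},\qquad \eta_1=\eta_0\log(3+\Lambda),\qquad
\rho_j=\frac{\Lambda}{T(\eta_j)}\quad(j=0,1).
\]
For $0<\sigma\le1$, the \emph{$\sigma$-input} is $h_i=\sigma_i\zeta_i$, where the $\zeta_i$ are $N(0,1)$, the $\sigma_i$ are uniform on $\{1,\sigma\}$, and all these variables are independent. It is admissible, and it is white when $\sigma=1$.

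\begin{theorem}\label{thm:main}
Let $f$ be regular and $n^{1/4}\le s=o(n)$.
\begin{enumerate}
\item[(a)] Suppose that $s\le\sqrt n$ or that $f$ is strongly regular. There is $c>0$ such that, for all large $n$, every admissible input and every estimator satisfy
\[
\sup_{\x,\e}\PP(\|\hat\x-\x\|_2\ge c\rho_0)\ge\tfrac13 .
\]
\item[(b)] Under the assumptions of (a), the same bound holds with $\rho_1$ in place of $\rho_0$ if the input is white.
\item[(c)] For every $\delta>0$ there are $C$ and an estimator such that, with white input and for all large $n$,
\[
\sup_{\x,\e}\PP(\|\hat\x-\x\|_2>C\rho_1)\le\delta .
\]
With the $\sigma$-input for $\sigma=1/(1+\Lambda)$, the same holds with $\rho_0$ in place of $\rho_1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark}: The optimal error is the rate $\sqrt n/s$ of \cite{DNS} divided by a cutoff frequency of the noise.

\medskip
For the lower bounds, we surround the clean outputs with a wide background of outliers, and cut a hole in that background which the clean outputs fill at all low frequencies. For the upper bounds, we detect what is left at high frequencies.

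Below, $c$ and $C$ denote positive constants that depend only on $f$, $m$ and, where present, $\delta$. Since $f$ is bounded and unimodal with finite variance,
\begin{equation}\label{eq:Cf}
1\le C_f:=\sum_{k\in\mathbb Z}(1+k^2)\sup_{[k,k+1]}f<\infty .
\end{equation}
For regular $f$, $\eta\le1$ and $L\ge1$, condition \eqref{eq:reg} gives
\begin{equation}\label{eq:T}
T(\eta)\le C_0/\sqrt\eta,\qquad T(\eta/L^2)\le C_0L\,T(\eta).
\end{equation}
In the range of the theorem, $\alpha\le\eta_0\le\eta_1\le1$ for large $n$.

\subsection{Lower bounds}

We use the standard inequalities $\TV\le\sqrt{\KL/2}$, $1-\TV\ge\frac12\exp(-\KL)$ and $\KL\le\log(1+\chi^2)$ \cite[Section 2.4]{Tsy}.

Draw the $e_i$ independently from a law $P$ with $P(\{0\})\ge2\alpha$. Then $\e$ has at least $s$ zeros, except with probability at most $\exp(-s/4)$. Suppose that two priors on $\x$ have supports at distance at least $2r$, and let $\TV$ be the distance between the resulting laws of the data. Le Cam's testing argument gives, for every estimator,
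\begin{equation}\label{eq:lecam}
\sup_{\x,\e}\PP(\|\hat\x-\x\|_2\ge r)\ge\tfrac12(1-\TV)-\exp(-s/4).
\end{equation}

We only use $\x=(0,\dots,0,\theta)$, so that $y_i=\theta h_i+e_i+w_i$. Let $\mathbf P^g_\theta$ be the law of the seed and the outputs when the $e_i+w_i$ are i.i.d.\ with density $g$. For every admissible input and all $\kappa,b\ge0$,
\begin{equation}\label{eq:chain}
\chi^2\big(g(\cdot-t)\,\|\,g\big)\le C(\kappa+b^2t^2+b^4t^4)\ \text{ for all }t
\quad\Longrightarrow\quad
\KL(\mathbf P^g_\theta\|\mathbf P^g_0)\le C'n(\kappa+b^2\theta^2).
\end{equation}
Indeed, taking $C\ge1$, we have $\KL(g(\cdot-t)\|g)\le\log[(1+C\kappa)(1+Cb^2t^2)^2]\le C\kappa+2Cb^2t^2$. Now apply the chain rule with $t=\theta h_i$, and then the power constraint.

The background is the Cauchy density $p(u)=b/(\pi(1+b^2u^2))$ with $b$ small. Writing $u'=u-t$,
\begin{equation}\label{eq:cauchy}
\left|\frac{p(u-t)}{p(u)}-1\right|=\frac{b^2|2u't+t^2|}{1+b^2u'^2}\le b|t|+b^2t^2 .
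\end{equation}
Let $q=p*f$. Averaging \eqref{eq:cauchy} against $f$ shows that, for $b\le1/4$,
\begin{equation}\label{eq:q}
\left|\frac{q(u-t)}{q(u)}-1\right|\le b|t|+b^2t^2,\qquad |q'|\le bq,\qquad \frac p2\le q\le2p .
\end{equation}
In particular, \eqref{eq:chain} applies to $q$ with $\kappa=0$.

\begin{lemma}\label{lem:hide}
Let $f$ be regular, $n^{1/4}\le s=o(n)$ and $\eta\in\{\eta_0,\eta_1\}$. Fix $\lambda\ge1$, and put $\Omega=\lambda T(\eta)$ and $b=C_1\alpha\Omega$ for a suitable absolute constant $C_1$. Then $b\to0$, and for large $n$ there is a law $P$ with $P(\{0\})=2\alpha$ such that $g=P*f$ and $d=g-q$ have the following properties. We have $g\ge p/4$, the Fourier transform $\hat d$ vanishes on $[-\Omega,\Omega]$, and
\begin{equation}\label{eq:d}
\int d^2\le\frac{Cb\alpha\eta}{\lambda^2},\qquad
\int u^2d(u)^2\dd u\le C\alpha^2,\qquad
n\int\frac{d^2}{p}\le\frac{Cs\eta}{\lambda^2},
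\end{equation}
with $C$ independent of $\lambda$. If $f$ is strongly regular, $\lambda=1$ and $\eta=\alpha$, then also $\int g'^2/p\le Cb^2$.
\end{lemma}

\begin{proof}
Fix an even real Schwartz function $v$ with $0\le\hat v\le1$ and $\hat v=1$ on $[-1,1]$. Choose $C_1$ so that $|v(u)|\le C_1/(4\pi(1+u^2))$. Put $v_\Omega(u)=\Omega v(\Omega u)$ and
\[
P=2\alpha\,\delta_0+\big(p(u)-2\alpha v_\Omega(u)\big)\dd u .
\]
By \eqref{eq:T} and $\eta\ge\alpha$, we have $b\le C\lambda\sqrt\alpha\to0$. Hence $b\le\Omega$ for large $n$, and
\[
2\alpha|v_\Omega(u)|\le\frac{b}{2\pi(1+\Omega^2u^2)}\le\frac{p(u)}2 .
\]
So $P$ is a probability measure, $g\ge q/2\ge p/4$, and $d=2\alpha(f-v_\Omega*f)$.

The transform $\hat d(\xi)=2\alpha\varphi(\xi)(1-\hat v(\xi/\Omega))$ vanishes on $[-\Omega,\Omega]$. Elsewhere its modulus is at most $2C_0\alpha\sqrt\eta\,T(\eta)/|\xi|$. Plancherel's theorem gives $\int d^2\le C\alpha^2\eta\Omega/\lambda^2$, which is the first bound. The second follows from Young's inequality, since $f,uf\in L^2$ and
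\[
u\,(v_\Omega*f)=(uv_\Omega)*f+v_\Omega*(uf).
\]
The third follows from these two, because $1/p=\pi(b^{-1}+bu^2)$, and $b\alpha^2\le\alpha\eta/\lambda^2$ for large $n$.

In the strongly regular case, $|\hat d(\xi)|\le C\alpha^{3/2}\Omega^2/\xi^2$, so $\int d'^2\le C\alpha^3\Omega^3\le Cb^3$. Unimodality and \eqref{eq:Cf} give $\int(1+u^2)|f'|<\infty$. As $f'$ is bounded, $f',uf'\in L^2$, and as before $\int u^2d'^2\le C\alpha^2\le Cb^2$. Thus $\int d'^2/p\le Cb^2$. Finally, $\int q'^2/p\le4b^2$ by \eqref{eq:q}.
\end{proof}

In the next two proofs, $\theta_*=c_*/(b\sqrt n)$ for a small constant $c_*\le1$. This equals $c_*\Lambda/(C_1\lambda T(\eta))$. By \eqref{eq:chain} we can choose $c_*$ so that
\begin{equation}\label{eq:smooth}
\TV(\mathbf P^q_{\theta_*},\mathbf P^q_0)\le1/12 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Apply Lemma \ref{lem:hide} with $\eta=\eta_0$.

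If $s\le\sqrt n$, then $s\eta_0=1$, so $n\chi^2(g\|q)\le C/\lambda^2$. Fix $\lambda$ so large that $\TV(g^{\otimes n},q^{\otimes n})\le1/12$. For given $\theta$, the data are a function of the seed and $\e+\w$. Therefore $\TV(\mathbf P^g_\theta,\mathbf P^q_\theta)\le1/12$ for every $\theta$. With \eqref{eq:smooth}, this gives $\TV(\mathbf P^g_{\theta_*},\mathbf P^g_0)\le1/4$.

If $s>\sqrt n$, then $\eta_0=\alpha$ and $f$ is strongly regular. Take $\lambda=1$. By the Cauchy--Schwarz inequality and \eqref{eq:cauchy},
\[
\chi^2\big(g(\cdot-t)\|g\big)\le4t^2\sup_{|t'|\le|t|}\int\frac{g'(u-t')^2}{p(u)}\dd u\le Cb^2t^2(1+b^2t^2).
\]
So \eqref{eq:chain} gives $\TV(\mathbf P^g_{\theta_*},\mathbf P^g_0)\le1/4$ if $c_*$ is small.

In both cases, \eqref{eq:lecam} with $r=\theta_*/2$ finishes the proof.
\end{proof}

With white input we can afford a larger $d$, because an estimator must search for it among polynomially many (in $\Lambda$) values of $\theta$. We show this by the second moment method \cite{IS}.

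\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If $\Lambda$ is below a given constant, then $\rho_1\le C\rho_0$ by \eqref{eq:T}, and (a) applies. So we may assume that $\Lambda$ exceeds a large constant. Apply Lemma \ref{lem:hide} with $\eta=\eta_1$. Since $s\eta_1\le2\log\Lambda$ and $q(0)\ge b/(2\pi)$, we can fix $\lambda$ so that
\begin{equation}\label{eq:eighth}
\frac{n}{q(0)}\int d^2\le\frac18\log\Lambda .
\end{equation}

Let $\omega=\theta_*/\sqrt\Lambda$, and let $\overline{\mathbf P}$ be the average of $\mathbf P^g_\theta$ over $\theta\in[0,\omega]$. For given $\theta$, the pairs $(h_i,y_i)$, $1\le i\le n$, are i.i.d.\ and independent of the remaining inputs. In the space $L^2(N(0,1)\otimes\mathrm{d}y)$, define
\[
U_\theta(h,y)=\frac{g(y-\theta h)-q(y)}{\sqrt{q(y)}},\qquad
U^\circ_\theta(h,y)=\frac{d(y-\theta h)}{\sqrt{q(0)}} .
\]
For independent uniform $\theta,\theta'\in[0,\omega]$,
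\begin{equation}\label{eq:second}
1+\chi^2(\overline{\mathbf P}\|\mathbf P^q_0)=\E\big(1+\langle U_\theta,U_{\theta'}\rangle\big)^n\le\E\exp\big(n\langle U_\theta,U_{\theta'}\rangle\big).
\end{equation}

We first compare $U_\theta$ with $U^\circ_\theta$. Their difference is
\[
\frac{q(y-\theta h)-q(y)}{\sqrt{q(y)}}+d(y-\theta h)\left(\frac1{\sqrt{q(y)}}-\frac1{\sqrt{q(0)}}\right).
\]
By \eqref{eq:q}, the first term has squared norm at most $Cb^2\omega^2$. Also by \eqref{eq:q}, both $q(0)/q(y)$ and its reciprocal are at most $(1+b|y|)^2$, so the last bracket has modulus at most $C\sqrt b\,|y|$. By \eqref{eq:d}, the second term then has squared norm at most $Cb(\alpha^2+b\omega^2)$. Since $b^2\omega^2\le1/(n\Lambda)$ and $\alpha^2=1/(n\Lambda^2)$, we get
\[
n\|U_\theta-U^\circ_\theta\|^2\le C/\Lambda .
\]

Next, Plancherel's theorem and averaging over $h$ give
\[
\langle U^\circ_\theta,U^\circ_{\theta'}\rangle=\frac1{2\pi q(0)}\int_{|\xi|\ge\Omega}|\hat d(\xi)|^2\exp\big(-(\theta-\theta')^2\xi^2/2\big)\dd\xi .
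\]
Combining the last two displays with \eqref{eq:eighth},
\[
n\langle U_\theta,U_{\theta'}\rangle\le\frac{\log\Lambda}8\exp\big(-(\theta-\theta')^2\Omega^2/2\big)+C\sqrt{\frac{\log\Lambda}\Lambda}.
\]
The event $|\theta-\theta'|\le\omega\Lambda^{-1/4}$ has probability at most $2\Lambda^{-1/4}$, so it contributes $O(\Lambda^{-1/8})$ to \eqref{eq:second}. Outside this event, $|\theta-\theta'|\Omega\ge c_*\Lambda^{1/4}/C_1$, and the bound above tends to $0$ as $\Lambda\to\infty$. Hence $\TV(\overline{\mathbf P},\mathbf P^q_0)\le1/12$ for large $\Lambda$.

The map $y_i\mapsto y_i+\theta_*h_i$ shows that the average of $\mathbf P^g_\theta$ over $[\theta_*,\theta_*+\omega]$ is equally close to $\mathbf P^q_{\theta_*}$. By \eqref{eq:smooth}, the two averages are within distance $1/4$ of each other. Now apply \eqref{eq:lecam} with $r=\theta_*/4$.
\end{proof}

\subsection{Upper bounds}

The two lemmas below do not require $f$ to be regular. Write $a_i=(\zeta_{i-m+1},\dots,\zeta_i)$. The pairs $(a_i,w_i)$ are identically distributed, and they are independent within each residue class of $i$ modulo $m$. For a candidate $\x'$, let $R_i(\x')=(\y-H\x')_i$ and $z=\x-\x'$. Let $G_r$ be the law $N(0,r^2)$. For a set $J$ of rows, let $M_J$ be the largest number of the $e_i$, $i\in J$, that lie in one closed interval of length $1$.

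\begin{lemma}\label{lem:pilot}
Let $\delta>0$. Let $J$ be a known set of rows such that row $i$ of $H$ equals $a_i$ for $i\in J$, and suppose that $M_J\ge n^{1/5}$. For large $n$, one can compute from the data a ball that, with probability at least $1-\delta$, contains $\x$ and has radius at most $C\sqrt n/M_J$.
\end{lemma}

\begin{proof}
All sums and counts are over $i\in J$. If $\|z\|_2=r$, the densities of the residuals $R_i(\x')=e_i+w_i+\langle a_i,z\rangle$ add up to $D_r=\sum_i\delta_{e_i}*f*G_r$. By \eqref{eq:Cf}, $D_r\le C_fM_J$. Put
\[
W(\x',u)=\sum_ia_i\mathbf 1\{R_i(\x')>u\}.
\]
Gaussian integration by parts (Stein's identity) gives $\E W(\x',u)=zD_r(u)$. We need two uniform estimates.

First, for a constant $A$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:VC}
\sup_{\x',u}\|W(\x',u)-zD_r(u)\|_2\le A\sqrt n .
\end{equation}
To see this, recall that for independent random signs $\epsilon_i$, real numbers $t_i$, and a family of index sets $S$ of VC dimension at most $m+2$,
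\[
\E\sup_S\Big|\sum_{i\in S}\epsilon_it_i\Big|\le C\Big(\sum_i t_i^2\Big)^{1/2}
\]
\cite[Corollary 2.2.8 and Theorem 2.6.4]{vdVW}. Our index sets are cut from the points $(a_i,e_i+w_i)\in\R^{m+1}$ by half-spaces. Symmetrize in each coordinate and each residue class, apply this bound, and use Markov's inequality.

Second, for any given $t\ge n^{1/5}/2$, the following holds with probability $1-o(1)$:
\begin{quote}
$(*)$ there is no pair of a vector $\x'$ and an interval $I$ for which $\#\{i:R_i(\x')\in I\}\ge t$ and $\int_ID_r\le t/(8m)$.
\end{quote}
We use the double sample argument of Vapnik and Chervonenkis. Let $t'=t/m$. If $(*)$ fails, some slab in $\R^{m+1}$ contains at least $t'$ points of one residue class, while the expected number is at most $t'/8$. With probability at least $1/2$, that slab contains at most $t'/4$ points of an independent copy of the class. Now swap each point with its copy independently with probability $1/2$. Given the pairs, slabs cut out at most $n^C$ subsets. If a subset separates $k$ pairs, such an imbalance requires that $k\ge3t'/4$ and that a sum of $k$ random signs be at least $3k/5$. By Hoeffding's inequality this has probability at most $\exp(-t'/8)$. A union bound proves $(*)$.

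Let $L(\x')$ be the largest number of residuals $R_i(\x')$ in a closed interval of length $5$. Since $\PP(|w_i|\le2)\ge3/4$, we have $L(\x)\ge M_J/2$ with probability $1-o(1)$. Let $\tilde\x$ maximize $L$ among the $\x'$ that satisfy $\sup_u\|W(\x',u)\|_2\le A\sqrt n$. By \eqref{eq:VC}, $\x$ is one of these, so $L(\tilde\x)\ge M_J/2$. By $(*)$ with $t=40mC_fM_J$, also $L(\tilde\x)\le CM_J$.

Let $r=\|\x-\tilde\x\|_2$. By $(*)$ with $t=M_J/2$, we have $\sup D_r\ge M_J/(80m)$. By \eqref{eq:VC}, $r\sup D_r\le2A\sqrt n$. Hence $r\le C\sqrt n/L(\tilde\x)$. The ball of radius $C\sqrt n/L(\tilde\x)$ about $\tilde\x$ has the required properties.
\end{proof}

Thus a dense cluster of outliers helps the estimator. When there is no dense cluster, we look for the atom formed by the clean outputs. For $\Omega\ge1$, $\gamma>0$ and $0<\tau\le1$, call a real function $\Psi\in C^1(\R)$ an \emph{$(\Omega,\gamma,\tau)$-detector} if:
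\begin{enumerate}
\item[(D1)] $\int\Psi'\cdot(\nu*f*G_r)\ge1/2$ whenever $0\le r\le\tau/\Omega$ and $\nu$ is a finite positive measure with $\nu(\{0\})\ge1$ and $\nu*f\le\Omega/(8\pi)$;
\item[(D2)] both $F=\Psi'$ and $F=\Omega\Psi$ satisfy $\|F\|_\infty\le1/\gamma$ and $\int F^2\le1/(\Omega\gamma^2)$.
\end{enumerate}

\begin{lemma}\label{lem:detect}
For $\delta>0$ and $0<\tau\le1$ there is $B=B(f,m,\delta,\tau)\ge1$ with the following property. Let $s\ge n^{1/4}$, and use the $\sigma$-input with $1/(1+\Lambda)\le\sigma\le1$. Suppose that there is an $(\Omega,\gamma,\tau)$-detector with $\Omega\le n$ and
\begin{equation}\label{eq:gamma}
\gamma^2\ge B\eta_0\log(3+\sigma\Lambda).
\end{equation}
Then for large $n$ some estimator satisfies $\sup_{\x,\e}\PP(\|\hat\x-\x\|_2>C\Lambda/\Omega)\le\delta$. The constant $C$ does not depend on $\Omega$, $\gamma$ or $\tau$.
\end{lemma}

\begin{proof}
Put $\rho=\Lambda/\Omega$, $M=M_{\{1,\dots,n\}}\ge s$ and $s'=2^{-m-1}s$. Let $J_1$ be the set of rows whose $m$ amplitudes all equal $1$, and $J_\sigma$ the set of rows whose amplitudes all equal $\sigma$. By Chebyshev's inequality, with probability $1-o(1)$, we have $M_{J_1}\ge2^{-m-1}M$ and $J_\sigma$ contains at least $s'$ clean rows. Condition on such amplitudes. Lemma \ref{lem:pilot} applied to $J_1$ gives a ball that, with probability at least $1-\delta/3$, contains $\x$ and has radius at most
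\[
C\sqrt n/M=Ct\rho,\qquad\text{where } t=s\Omega/M .
\]

\emph{The estimator.} Fix a cubic lattice in $\R^m$ with covering radius $\tau\rho/(1+\sigma\Lambda)$. The candidates are the lattice points within distance $\rho$ of the ball. Define
\[
N(\x')=\sum_{i\in J_\sigma}\Psi'(R_i(\x')),\qquad V(\x')=\sum_{i\in J_\sigma}a_i\Psi(R_i(\x')).
\]
Accept a candidate if $N\ge s'/4$ and $\|V\|_2\le2\sigma\rho N$. Output an accepted candidate, or the center of the ball if there is none.

If $C_fM>s'\Omega/(8\pi)$, then $t\le C$, and every possible output is within $C\rho$ of $\x$. So assume that $C_fM\le s'\Omega/(8\pi)$. Then $1\le t\le n$. All candidates lie in the deterministic set $\Gamma$ of lattice points within $Ct\rho$ of $\x$, and
\[
|\Gamma|\le\big(Ct(1+\sigma\Lambda)/\tau\big)^m .
\]

\emph{Concentration.} For $i\in J_\sigma$ we have $R_i(\x')=e_i+w_i+\sigma\langle a_i,z\rangle$. Let $\mu=\E N(\x')$. Stein's identity gives $\E V(\x')=\sigma\mu z$. Put $\Delta=\frac18s'\min(1,\Lambda)$. We claim that, with probability at least $1-\delta/3$,
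\begin{equation}\label{eq:conc}
|N-\mu|\le\Delta\quad\text{and}\quad\Omega\|V-\sigma\mu z\|_2\le\Delta\qquad\text{at all points of }\Gamma .
\end{equation}
Let $X_i$ be the summands of $N$, or of one coordinate of $\Omega V$. The $a_i$ all have the same Gaussian law, and $\sum_if(u-e_i)\le C_fM$. Integrating first over $w_i$ and using (D2) gives
\[
\sum_i\E|X_i|^k\le k!\,\frac{CM}{\Omega\gamma^2}\,\gamma^{-(k-2)}\qquad(k\ge2).
\]
Apply Bernstein's inequality under this moment condition \cite[Theorem 2.10]{BLM} in each residue class. It shows that \eqref{eq:conc} fails at a given point with probability at most
\[
C\exp(-c\Delta^2\Omega\gamma^2/M)+C\exp(-c\Delta\gamma).
\]
Since $\Delta^2$ is a constant multiple of $\min(s^2,n)=s/\eta_0$, condition \eqref{eq:gamma} bounds this by
\[
C(3+\sigma\Lambda)^{-cBt}+C\exp(-c\sqrt s).
\]
Multiply by $|\Gamma|$. For large $B$ the first term contributes at most $\delta/6$, uniformly in $t\ge1$ and $\sigma\Lambda$. The second contributes $o(1)$, because $|\Gamma|$ is polynomial in $n$. This proves the claim.

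\emph{Conclusion.} Assume \eqref{eq:conc}. We have $\Delta\le s'/8$. Since $\min(1,1/\Lambda)\le2\sigma$, we also have $\Delta/\Omega\le\sigma\rho s'/4$. The lattice point nearest to $\x$ is a candidate, with $\|z\|_2\le\rho$ and $\sigma\|z\|_2\le\tau/\Omega$. At this point, (D1) for $\nu=\frac1{s'}\sum_{i\in J_\sigma}\delta_{e_i}$ gives $\mu\ge s'/2$. So $N\ge3s'/8$, and
\[
\|V\|_2\le\sigma\rho(\mu+s'/4)\le\sigma\rho(N+3s'/8)\le2\sigma\rho N .
\]
This point is therefore accepted. At any accepted point, $\mu\ge N/2$, and so
\[
\sigma\|z\|_2\,N/2\le\|V\|_2+\sigma\rho s'/4\le3\sigma\rho N .
\]
Hence the output is within $6\rho$ of $\x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $\eta=\eta_1$ if $\sigma=1$, and $\eta=\eta_0$ if $\sigma=1/(1+\Lambda)$. In both cases $\gamma^2\ge2B\eta$ implies \eqref{eq:gamma}. Take $\tau=1$, $\lambda=8C_0\sqrt{2B}$ and $T=T(\eta)$.

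If $T\le\lambda$, output the center of the ball in the preceding proof. Its error is at most $C\Lambda\le C\lambda\Lambda/T$.

Otherwise put $\Omega=T/\lambda$. Then $1\le\Omega\le n$ for large $n$ by \eqref{eq:T}, and $|\varphi(T)|=\sqrt\eta$. For $1\le|\xi|\le\Omega$, condition \eqref{eq:reg} gives $1\le1/|\varphi(\xi)|\le C_0|\xi|/(T\sqrt\eta)$. In particular $C_0/(T\sqrt\eta)\ge1$. For $|\xi|\le1$, the bound $\E w_1^2\le1$ gives $|\varphi(\xi)|\ge1/2$ and $|1-\varphi(\xi)|\le|\xi|$. Therefore
\begin{equation}\label{eq:inv}
\left|\frac1{\varphi(\xi)}-1\right|\le\frac{2C_0|\xi|}{T\sqrt\eta}=\frac{|\xi|}{4\gamma\Omega}\quad\text{for }|\xi|\le\Omega,\qquad\text{where }\gamma=\sqrt{2B\eta}.
\end{equation}
Define the real function
\[
\Psi(u)=\frac1\Omega\int_{-\Omega}^\Omega\Big(1-\frac{|\xi|}\Omega\Big)\Big(\frac1{\varphi(\xi)}-1\Big)\frac{\exp(\ii\xi u)}{\ii\xi}\dd\xi .
\]
By \eqref{eq:inv}, both $\Psi'$ and $\Omega\Psi$ have the form $\Omega^{-1}\int_{-\Omega}^\Omega k(\xi)\exp(\ii\xi u)\dd\xi$ with $|k|\le1/(4\gamma)$. The triangle inequality and Plancherel's theorem give (D2).

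For (D1), let $K(u)=\Omega^{-1}\int_{-\Omega}^\Omega(1-|\xi|/\Omega)\exp(\ii\xi u)\dd\xi$ be the Fej\'er kernel. It satisfies $K\ge0$, $K(u)\ge1-\Omega^2u^2/12$ and $\int K=2\pi/\Omega$. Moreover $\E\Psi'(u+w_1)=K(u)-\E K(u+w_1)$. For $\nu$ and $r$ as in (D1), it follows that
\[
\int\Psi'\cdot(\nu*f*G_r)=\int K\dd(\nu*G_r)-\int K\cdot(\nu*f*G_r)\ge\frac{11}{12}-\frac14>\frac12 .
\]
Lemma \ref{lem:detect} now gives error at most $C\Lambda/\Omega=C\lambda\Lambda/T$.
\end{proof}

\section{With General Observation Noises}\label{sec:general}

We now drop regularity and keep only the assumptions of the introduction. Say that $f$ \emph{weakly tiles} $\R$ if there is a locally finite positive measure $\nu$ with $\nu(\{0\})>0$ and $\nu*f=1$ almost everywhere.

\begin{theorem}\label{thm:tile}
Let $f$ be bounded and unimodal, with $\E w_1^2\le1$.
\begin{enumerate}
\item[(a)] With white input, the estimator \eqref{eq:l1} is consistent if and only if $s/\sqrt n\to\infty$.
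\item[(b)] If $f$ weakly tiles $\R$, then no estimator is consistent for any admissible input unless $s/\sqrt n\to\infty$.
\item[(c)] If $f$ does not weakly tile $\R$, then there is a sequence $s=o(\sqrt n)$ for which a consistent estimator exists with white input.
\end{enumerate}
\end{theorem}

Part (a) follows from the usual convexity argument, as in \cite{XBC,DNS}, and is included for comparison.

\begin{proof}
(a) Put $l=\e+\w$, and write
\[
\|l+Hz\|_1-\|l\|_1=\langle H^T\operatorname{sign}(l),z\rangle+\sum_iY_i(z),
\]
where $Y_i(z)=|l_i+\langle a_i,z\rangle|-|l_i|-\operatorname{sign}(l_i)\langle a_i,z\rangle\ge0$. Fix $t>0$ and let $\|z\|_2=t$. The first term is $O(t\sqrt n)$ in probability, uniformly in $z$, since $\E\|H^T\operatorname{sign}(l)\|_2^2\le mn$. For clean $i$, the mean of $Y_i(z)$ is a number $c(t)$, which is positive because $\langle a_i,z\rangle$ has full support. Also, $Y_i$ is $2\|a_i\|_2$-Lipschitz. Chebyshev's inequality on a finite net shows that, with probability $1-o(1)$, $s$ clean terms add up to at least $c(t)s/2$ on the whole sphere. If $s/\sqrt n\to\infty$, the objective is then larger on the sphere than at its center. By convexity, every minimizer is within $t$ of $\x$.

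For the converse, and for (b), pass to a subsequence on which $s\le L\sqrt n$ for a constant $L$. Increasing $s$ only makes the problem easier, so assume that $s=\lceil L\sqrt n\rceil$.

Take $\x=0$, and let the $n-s$ outliers be so large and positive that, with probability $1-o(1)$, their residuals are positive for all $\|\x'\|_2\le1$. The event $\sum_{e_i\ne0}h_i>\sum_{e_i=0}|h_i|$ has probability bounded away from $0$, since the left side is $N(0,n-s)$ and the right side is independent of it with mean at most $s$. When both events occur, the objective is strictly decreasing in the last coordinate throughout the unit ball. So no minimizer lies in its interior.

(b) Let $\nu*f=1$ with $\nu(\{0\})>0$. For any interval $I$ of length $1$, integrating $\nu*f$ over $I+[-2,2]$ gives
\begin{equation}\label{eq:tb}
\tfrac34\,\nu(I)\le5\|\nu*f\|_\infty .
\end{equation}
For almost every $y$, the measure $f(y-u)\nu(\mathrm{d}u)$ has total mass $1$. By \eqref{eq:Cf} and \eqref{eq:tb}, its second moment about $y$ is at most $C$.

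Let $p$ be the Cauchy density with $b=4\pi\alpha/\nu(\{0\})$. By \eqref{eq:cauchy}, uniformly for almost every $y$,
\[
\int p(u)f(y-u)\,\nu(\mathrm{d}u)=p(y)(1+O(b)).
\]
Integrating over $y$ gives $\int p\dd\nu=1+O(b)$. So for large $n$, the law $P=p\nu/\int p\dd\nu$ has $P(\{0\})\ge2\alpha$, and $g=P*f$ equals $p\,(1+O(b))$. Using \eqref{eq:cauchy} again,
\[
|g(u-t)/g(u)-1|\le C(b+b|t|+b^2t^2)\quad\text{for almost every }u.
\]
Now \eqref{eq:chain} with $\kappa=b^2$ gives $\KL(\mathbf P^g_1\|\mathbf P^g_0)\le Cnb^2=O(1)$. Hence $1-\TV$ is bounded away from $0$, and \eqref{eq:lecam} with $r=1/2$ rules out consistency.

(c) Fix $\Omega\ge1+8\pi\|f\|_\infty$. Let $\mathcal S\subset L^\infty(\R)$ consist of the functions $\nu*f$, where $\nu$ is a locally finite positive measure with $\nu(\{0\})\ge1$ and $\nu*f\le\Omega/(8\pi)$ almost everywhere. This set is nonempty, bounded and convex.

We check that $\mathcal S$ is weak* compact. It suffices to consider sequences, since $L^1$ is separable. By \eqref{eq:tb}, the measures in question are uniformly bounded on unit intervals. So any sequence $\nu_j$ of them has a subsequence converging vaguely to some $\nu$, and $\nu(\{0\})\ge1$ because $\{0\}$ is compact. For continuous $\psi$ of compact support, the function $u\mapsto\E\psi(u+w_1)$ is continuous, and the suprema of its modulus over the intervals $[k,k+1]$ are summable. Hence $\int\psi\cdot(\nu_j*f)\to\int\psi\cdot(\nu*f)$ along the subsequence. It follows that $\nu*f\in\mathcal S$ and that $\nu_j*f\to\nu*f$ weak*.

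Since $f$ does not weakly tile, $\mathcal S$ is disjoint from the line of constant functions, which is weak* closed. The Hahn--Banach theorem gives $\psi\in L^1$ with $\int\psi=0$ and $\int\psi S\ge2$ for all $S\in\mathcal S$. Approximate $\psi$ in $L^1$ by a smooth compactly supported function of integral $0$, and let $\Psi$ be the compactly supported primitive of that function. Since $\mathcal S$ is bounded, we can arrange that $\int\Psi'S\ge1$ on $\mathcal S$. As $\|\Psi'*G_r-\Psi'\|_1\to0$ when $r\to0$, (D1) holds for some $\tau>0$. Condition (D2) holds for some $\gamma>0$. Thus for every large $\Omega$ there is a detector that does not depend on $n$.

Now fix an integer $j\ge2$, and take $s=\lceil\sqrt n/j\rceil$, $\delta=1/j$ and $\sigma=1$. Let $C$ be the constant of Lemma \ref{lem:detect} for this $\delta$, and choose a detector with $\Omega\ge Cj^2$. Since $\Lambda\le j$ and $\eta_0\to0$, condition \eqref{eq:gamma} holds for large $n$. The lemma gives error at most $1/j$ with probability at least $1-1/j$, for all $n$ beyond some $n_j$. Letting $j$ grow slowly enough with $n$ proves (c).
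\end{proof}

A uniform density tiles by a lattice. The same lattice works for the sum of a uniform variable and any independent one. So adding independent uniform noise of any fixed width to Gaussian noise raises the threshold from $\sqrt{n/\log n}$ to $\sqrt n$.

In the other direction, $f$ does not weakly tile if $\varphi$ has no real zero. Indeed, if $\nu*f=1$ and $\psi$ is continuous with compact support, then $\psi*\nu-\int\psi$ is a bounded function whose convolution with $f$ vanishes. By Wiener's Tauberian theorem it is zero. So $\nu$ is Lebesgue measure and has no atom.

\section{Evaluations for Specific Noises}\label{sec:eval}

We now evaluate the bounds in closed form for the noises compared in \cite{XBC}.

A Gamma density of shape $k\ge1$ has $|\varphi(\xi)|\asymp\xi^{-k}$ for $\xi\ge1$; the exponential density is the case $k=1$. It is regular, and strongly regular when $k\ge2$, with $T(\eta)\asymp\eta^{-1/(2k)}$. For $n^{1/4}\le s\le\sqrt n$, the optimal errors with the best input and with white input are therefore
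\[
\rho_0\asymp\frac{\sqrt n}{s}\Big(\frac1s\Big)^{1/(2k)},\qquad
\rho_1\asymp\frac{\sqrt n}{s}\Big(\frac{\log(3+\sqrt n/s)}s\Big)^{1/(2k)} .
\]
These tend to $0$ exactly when $s\gg n^{k/(2k+1)}$ and $s\gg(n^k\log n)^{1/(2k+1)}$, respectively. For $k\ge2$ and $\sqrt n\le s=o(n)$, both optimal errors have order $(\sqrt n/s)(s/n)^{1/(2k)}$.

The Gaussian density is strongly regular, with $T(\eta)\asymp\sqrt{\log(1/\eta)}$ for small $\eta$. For $n^{1/4}\le s=o(n)$,
\[
\rho_0\asymp\rho_1\asymp\frac{\sqrt n}{s\sqrt{\log(n/s)}},
\]
which tends to $0$ exactly when $s\gg\sqrt{n/\log n}$. Here white input is optimal up to a constant factor.

Since increasing $s$ only makes the problem easier, these computations and Theorem \ref{thm:tile} give all the entries of Table \ref{tab}. The table does not conflict with the experiments in \cite{XBC}, which concern the speed of \eqref{eq:l1} at $s=n/2$.

Three questions remain open. Our estimators use $f$, and we do not know whether the same thresholds can be reached without it. We have not tracked the dependence on $m$. Finally, for regular noises that are not strongly regular, such as the exponential, we determine the order of the error only for $n^{1/4}\le s\le\sqrt n$; for larger $s$ we prove only the upper bound.

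\end{document}
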